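\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On Midpoints and the Distortion of Statistical Distance Measures in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Histograms are often compared by the Bhattacharyya distance or the
Kullback-Leibler divergence, whereas many index structures require a metric.
Bhattacharya, Kar and Pal proved that no metric approximates either measure
well, and gave lower bounds on the distortion for $d$-dimensional histograms
with entries at least $\beta$. We give a shorter proof of both bounds, based on
the fact that a histogram is at most twice its average with any other
histogram. One construction serves both measures, with no case analysis and no
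parameter to optimize. It yields distortion at least
$\frac13\log_2\frac{1}{d\beta}$ in every dimension $d\ge2$, which removes the
logarithmic denominators of the earlier bounds. Three histograms suffice for
the Bhattacharyya distance and two for the Kullback-Leibler divergence. As a
supplement, we determine the worst-case distortion of larger point sets up to
absolute constants.
\end{abstract}

\section{Introduction}
\label{intro}

Similarity search over images and documents often comes down to comparing
histograms. When the comparison is a metric, symmetry and the triangle
inequality allow an index to discard candidates without examining them. The
Bhattacharyya distance \cite{bhat} lacks the second property, and the
Kullback-Leibler divergence \cite{kl} lacks both. One would therefore like to
replace them by metrics that change all distances by a bounded factor.

Bhattacharya, Kar and Pal \cite{bkp} showed that this cannot be done. Their
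main result on metric embeddings \cite[Theorems 4 and 7]{bkp} provides
$d$-dimensional histograms, with all entries at least $\beta$, whose embeddings
into any metric space have distortion
\begin{equation}
\label{old-bd}
\Omega\left(\frac{\ln\frac{1}{d\beta}}{\ln d}\right)
\mbox{ if } \beta>\frac{4}{d^2},
\qquad
\Omega\left(\frac{\ln\frac{1}{\beta}}{\ln d}\right)
\mbox{ if } \beta\le\frac{4}{d^2}
\end{equation}
under the Bhattacharyya distance and, for sufficiently large $d$,
\begin{equation}
\label{old-kl}
\Omega\left(\frac{\ln\frac{1}{d\beta}}{\ln\left(d\ln\frac1\beta\right)}\right)
\end{equation}
under the Kullback-Leibler divergence. Each proof estimates the three sides of
a triangle that has the uniform histogram as a vertex. The first splits into
two ranges of $\beta$. The second uses a different triangle and optimizes over
two auxiliary parameters.

Related work has treated embeddings of information distances into $l_2^2$ and
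into smaller simplices \cite{akmvv}, and inequalities between divergences
\cite{eh,sv}. In particular, Sason and Verd\'u \cite{sv} bound the ratio of the
two directions of the Kullback-Leibler divergence in terms of the extreme
likelihood ratios. We know of no published proof of (\ref{old-bd}) or
(\ref{old-kl}) other than the original one.\\

\noindent
\textbf{Our Contributions}: We keep the two distant histograms of
\cite[Theorem 4]{bkp} and replace the uniform histogram by their midpoint. The
distance from either one to the midpoint is then bounded by a constant, so no
distance has to be evaluated. Section~\ref{prelim} fixes notation.
Section~\ref{bd} obtains (\ref{old-bd}) from the triangle inequality, and
Section~\ref{kl} obtains (\ref{old-kl}) from the same estimate using symmetry.
These sections contain the whole proof, which needs only the inequalities of
Cauchy-Schwarz and Jensen. Section~\ref{large} is a supplement, not used in
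that proof, which gives matching upper and lower bounds for point sets of any
size.

The use of the triangle inequality and of symmetry as obstructions is due to
\cite{bkp}. The bound on the divergence to the midpoint is the familiar reason
that the Jensen-Shannon divergence is bounded \cite{lin}, and
Lemma~\ref{jensen} is the easy half of a known variational formula for the
R\'enyi divergence \cite{eh}. Our contribution lies in combining them.

\section{Preliminaries}
\label{prelim}

Throughout, $d\ge2$ and $0<\beta\le\frac1d$. Histograms are written in capital
letters and their entries in the corresponding small letters.

\begin{definition}[$\beta$-constrained histogram]
A vector $X=(x_1,\dots,x_d)$ is a \emph{$\beta$-constrained histogram} if
$\sum_i x_i=1$ and $x_i\ge\beta$ for every $i$.
\end{definition}

\begin{definition}[$D$-embedding and Distortion]
Let $\delta$ be a distance measure on a set $S$, and let $D\ge1$. A map $f$
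from $S$ to a space with metric $\sigma$ is a \emph{$D$-embedding} if, for some
scale $c>0$, the function $\rho(X,Y)=c\,\sigma(f(X),f(Y))$ satisfies
\[
\delta(X,Y)\le\rho(X,Y)\le D\cdot\delta(X,Y)\qquad\mbox{for all } X,Y\in S.
\]
The \emph{distortion} of $f$ is the infimum of such $D$.
\end{definition}

As in \cite{bkp}, the condition applies to all ordered pairs. The function
$\rho$ inherits symmetry and the triangle inequality from $\sigma$.

Both lower bounds use the following $\beta$-constrained histograms, where
$a=1-(d-1)\beta$:
\[
P=(a,\beta,\beta,\dots,\beta),\qquad
R=(\beta,a,\beta,\dots,\beta),\qquad
M=\frac{P+R}{2}.
\]

\section{The Bhattacharyya Distance}
\label{bd}

The \emph{Bhattacharyya coefficient} and the \emph{Bhattacharyya distance} are
\[
BC(X,Y)=\sum_{i=1}^d\sqrt{x_iy_i},\qquad BD(X,Y)=-\ln BC(X,Y).
\]

\subsection{The Midpoint Technique}

The inequalities $p_i\le2m_i$ and $r_i\le2m_i$ keep $P$ and $R$ close to $M$,
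however far they are from each other. Thus the only estimate we need that
involves $d$ or $\beta$ is the following one.

\begin{lemma}
\label{far}
$BD(P,R)\ge\frac12\ln\frac{1}{2d\beta}$.
\end{lemma}
\begin{proof}
For each $i$, one of $p_i,r_i$ equals $\beta$, so $p_ir_i\le\beta(p_i+r_i)$. By
Cauchy-Schwarz, $BC(P,R)^2\le d\sum_i p_ir_i\le2d\beta$.
\end{proof}

\subsection{A Lower Bound from Three Histograms}

\begin{theorem}
\label{thm-bd}
Under the Bhattacharyya distance, every $D$-embedding of $\{P,M,R\}$ into a
metric space has $D\ge\frac13\log_2\frac{1}{d\beta}$.
\end{theorem}
\begin{proof}
Since $m_i\ge p_i/2$, we have $BC(P,M)\ge1/\sqrt2$, that is,
$BD(P,M)\le\frac12\ln2$. Likewise $BD(M,R)\le\frac12\ln2$. Hence
\[
BD(P,R)\le\rho(P,R)\le\rho(P,M)+\rho(M,R)\le D\ln2 .
\]
Lemma~\ref{far} now gives $\log_2\frac{1}{d\beta}\le2D+1\le3D$.
\end{proof}

\begin{corollary}
Both bounds in (\ref{old-bd}) hold for all $d\ge2$ and $0<\beta\le\frac1d$.
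\end{corollary}
\begin{proof}
We have $\ln\frac{1}{d\beta}\le3D\ln2\le3D\ln d$. Adding $\ln d\le D\ln d$
gives $\ln\frac1\beta\le4D\ln d$.
\end{proof}

\section{The Kullback-Leibler Divergence}
\label{kl}

The \emph{Kullback-Leibler divergence} is
\[
KL(X,Y)=\sum_{i=1}^d x_i\ln\frac{x_i}{y_i}.
\]

\subsection{Asymmetry at the Midpoint}

The divergence from $P$ to $M$ is again bounded by a constant. The next lemma,
applied to $P$, $R$ and $M$, shows that the divergence in the opposite
direction is large.

\begin{lemma}
\label{jensen}
For histograms $X,Y,Z$ with positive entries,
$BD(X,Y)\le\frac12\left(KL(Z,X)+KL(Z,Y)\right)$.
\end{lemma}
\begin{proof}
This is Jensen's inequality,
$-\ln\sum_i z_i\frac{\sqrt{x_iy_i}}{z_i}\le-\sum_i z_i\ln\frac{\sqrt{x_iy_i}}{z_i}$.
\end{proof}

\subsection{A Lower Bound from Two Histograms}

\begin{theorem}
\label{thm-kl}
Under the Kullback-Leibler divergence, every $D$-embedding of $\{P,M\}$ into a
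metric space has $D\ge\frac13\log_2\frac{1}{d\beta}$.
\end{theorem}
\begin{proof}
Since $p_i\le2m_i$, we have $KL(P,M)\le\ln2$. Exchanging the first two
coordinates shows that $KL(M,R)=KL(M,P)$. Hence, by Lemma~\ref{jensen},
\[
BD(P,R)\le KL(M,P)\le\rho(M,P)=\rho(P,M)\le D\ln2 .
\]
Lemma~\ref{far} again gives $\log_2\frac{1}{d\beta}\le2D+1\le3D$.
\end{proof}

\begin{corollary}
The bound (\ref{old-kl}) holds for all $d\ge3$ and $0<\beta\le\frac1d$.
\end{corollary}
\begin{proof}
Since $d\ln\frac1\beta\ge3\ln3>2$, the denominator in (\ref{old-kl}) exceeds
$\ln2$.
\end{proof}

\noindent
\textbf{Comparing the Proofs}: This completes the proof of the result of
\cite{bkp}, with point sets no larger than the original triples. The
denominator $\ln d$ in (\ref{old-bd}) was the cost of reaching the uniform
histogram from a corner of the simplex, and the midpoint avoids that cost.
Asymmetry gave only a constant lower bound in \cite[Theorem 6]{bkp} because the
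difference of the two directions was compared with the diameter of the space.
Theorem~\ref{thm-kl} uses their ratio.

\section{Point Sets of Arbitrary Size}
\label{large}

We now ask how much distortion a set of $n+1$ histograms can force. In this
section $\beta<\frac1d$, and all implied constants are absolute. We write
$\sqrt X=(\sqrt{x_1},\dots,\sqrt{x_d})$ and
\[
H(X,Y)=1-BC(X,Y)=\tfrac12\|\sqrt X-\sqrt Y\|_2^2 .
\]

\subsection{The Path Technique}

Fagin, Kumar and Sivakumar \cite{fks} characterized approximability by a metric
through a relaxed polygonal inequality. The following lemma adapts their idea.

\begin{lemma}
\label{path}
(i) If $X_0,\dots,X_n$ have a $D$-embedding under $\delta$, then
$\delta(X_n,X_0)\le D\sum_{j=1}^n\delta(X_{j-1},X_j)$.

\noindent
(ii) If $cH\le\delta\le KcH$ on a set of $n+1$ histograms, where $c>0$, then
the set has an $nK$-embedding under $\delta$ into a metric space.
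\end{lemma}
\begin{proof}
Part (i) follows from symmetry and the triangle inequality for $\rho$. For
(ii), let $\sigma$ be the shortest path metric of the complete graph with edge
lengths $H$, so that $\sigma\le H$. A shortest path has at most $n$ edges and
$\sqrt H$ is a metric, so Cauchy-Schwarz gives $H\le n\sigma$. Therefore
$\delta\le nKc\,\sigma\le nK\delta$.
\end{proof}

\subsection{Tight Bounds for the Bhattacharyya Distance}

\begin{theorem}
\label{tight-bd}
For $n\ge2$, the worst-case distortion needed to embed $n+1$
$\beta$-constrained histograms under $BD$ into a metric space is
$\Theta\big(n(1+\ln\frac{1}{d\beta})\big)$.
\end{theorem}
\begin{proof}
The coefficient $b=BC(X,Y)$ lies in $[d\beta,1]$, and
\[
1-b\le\ln\frac1b=b\ln\frac1b+(1-b)\ln\frac1b
\le(1-b)\left(1+\ln\frac{1}{d\beta}\right).
\]
The upper bound follows from Lemma~\ref{path}(ii).

For the lower bound, let $\theta\in(0,\frac\pi2)$ be the angle between
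$\sqrt P$ and $\sqrt R$. Divide the shorter great circle arc between them into
$n$ equal parts, at unit vectors $\sqrt{X_0},\dots,\sqrt{X_n}$. Each of these
has the form $\lambda\sqrt P+\mu\sqrt R$ with $\lambda,\mu\ge0$, and
$\lambda+\mu\ge1$ because its norm is $1$. So every $X_j$ is
$\beta$-constrained. With $g(t)=-\ln\cos t$, Lemma~\ref{path}(i) gives
$g(\theta)\le Dn\,g(\theta/n)$. The function
$g(t)/t^2=\int_0^1\frac{\tan ut}{t}\,du$ increases on $(0,\frac\pi2)$, since
$\tan$ is convex there and vanishes at $0$. Hence $n^2g(\theta/n)$ is at most
$g(\theta)$, and also at most $4g(\theta/2)\le2\ln2$. Since
$g(\theta)=BD(P,R)$, Lemma~\ref{far} yields
\[
D\ge n\max\left\{1,\ \frac14\log_2\frac{1}{2d\beta}\right\}.\qedhere
\]
\end{proof}

The case $n=2$ shows that Theorem~\ref{thm-bd}, together with $D\ge1$, is
optimal for triples up to a constant factor. The growth in $n$ calls for a
correction to \cite[Section 3.4]{bkp}, where a comparison of $BD$ with $H$ is
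read as a metric embedding whose distortion does not depend on the number of
points. Although $\sqrt H$ is a metric, $H$ is not: it violates the triangle
inequality at and near the triple $(1,0)$, $(\frac12,\frac12)$, $(0,1)$.

\subsection{Tight Bounds for the Kullback-Leibler Divergence}

Let $V=a/\beta$, the largest possible ratio of two entries of
$\beta$-constrained histograms. Comparisons of $KL$ with $H$ under a bound on
this ratio are well known \cite{bm,sv}. We prove the version that we use.

\begin{theorem}
\label{tight-kl}
For $n\ge1$, the worst-case distortion needed to embed $n+1$
$\beta$-constrained histograms under $KL$ into a metric space is
$\Theta\left(n(1+\ln V)\right)$.
\end{theorem}
\begin{proof}
Lemma~\ref{jensen} with $Z=X$ gives $KL\ge2BD\ge2H$. For the other direction,
put $t_i=\sqrt{x_i/y_i}\le\sqrt V$ and $\phi(t)=2t^2\ln t-t^2+1$, so that
\[
KL(X,Y)=\sum_i y_i\,\phi(t_i),\qquad 2H(X,Y)=\sum_i y_i(t_i-1)^2 .
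\]
For $t\le1$, the bound $\ln t\le t-1$ gives
$\phi(t)\le(2t+1)(t-1)^2\le3(t-1)^2$. For $1\le t\le\sqrt V$, writing
$t^2=(t-1)^2+(2t-1)$ in the first term of $\phi$ gives
\[
\phi(t)\le(t-1)^2\ln V+2(2t-1)(t-1)-t^2+1=(3+\ln V)(t-1)^2 .
\]
Thus Lemma~\ref{path}(ii) applies with $c=2$ and $K=3+\ln V$.

For the lower bound, put $s=a+\beta$ and $u_0=\beta/s$. As $u$ runs from $u_0$
to $\frac12$, the histogram $T(u)=(s(1-u),su,\beta,\dots,\beta)$ traces the
segment from $P$ to $M$. For $u_0\le u\le v\le\frac12$, the bound
$\ln t\le t-1$ gives
\[
KL(T(u),T(v))\le\frac{s(v-u)^2}{v(1-v)}\le8s\left(\sqrt v-\sqrt u\right)^2 .
\]
Let $\Delta=\sqrt{1/2}-\sqrt{u_0}$, and take $X_j=T(u_j)$ where
$\sqrt{u_j}=\sqrt{u_0}+j\Delta/n$. Lemma~\ref{path}(i) then gives
$KL(M,P)\le8Ds\Delta^2/n$. On the other hand,
\[
KL(M,P)=-\frac s2\ln\big(4u_0(1-u_0)\big).
\]
This is at least
$\frac s2(1-2u_0)^2=2s\Delta^2(\sqrt{1/2}+\sqrt{u_0})^2\ge s\Delta^2$. It is
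also at least $\frac s2\ln\frac V4$, because $u_0\le1/V$. Using
$\Delta^2\le\frac12$, we conclude that
\[
D\ge\frac n8\max\left\{1,\ \ln\frac V4\right\}.\qedhere
\]
\end{proof}

\section{Conclusions}
\label{conclude}

The two lower bounds of Bhattacharya, Kar and Pal have a common source. A
$D$-embedding of $P$, $R$ and their midpoint forces $BD(P,R)\le D\ln2$, through
the triangle inequality for the Bhattacharyya distance and through symmetry for
the Kullback-Leibler divergence. For larger sets the worst-case distortion
grows linearly with the number of points, even arbitrarily near the uniform
histogram. This growth comes from the locally quadratic behavior of both
measures, which suggests their square roots as the better candidates for metric
indexing.

\end{document}
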